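# Evaluating Quantified Boolean Formulas with Short Clause/Term Resolution Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

A search procedure for Quantified Boolean Formulas (QBFs) that learns by Q-resolution leaves behind a proof of its answer: a clause resolution deduction if the formula is false, and a term resolution deduction if it is true. For propositional formulas there is a converse, since the mere existence of a short resolution proof allows one to decide the formula in subexponential time. For QBFs, the size–width relation behind this converse is known to fail, and finding even a proof of linear size is as hard as SAT.

In this paper we show that the value of a QBF can be computed without finding the proof. The input is a prenex CNF formula with $n$ variables and $d$ quantifier blocks, and a bound $S\ge n$. It is promised that there is a clause or a term resolution proof of size at most $S$, without long-distance steps. We give a deterministic algorithm that evaluates the formula in time $2^{O(\sqrt{dn\log S}\,\log n)}$, up to a polynomial factor in its length. The exponential factor is $2^{o(n)}$ whenever $d\log S=o(n)$. The algorithm solves a parity game in which each player remembers only a few literals of the other. For fixed $d$, we also obtain polynomial time for proofs of bounded width, and time quasi-polynomial in $S$ for tree-like proofs. Finally, for fixed $d$ and $S$ in unary, we show that the promise problem is polynomially equivalent to its propositional special case.

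## 1. Introduction

Search procedures for Quantified Boolean Formulas (QBFs) learn clauses from conflicts and terms from solutions. Giunchiglia, Narizzano, and Tacchella (2006) showed that the computation of their procedures corresponds to a deduction by clause resolution (Kleine Büning, Karpinski, & Flögel, 1995) or by term resolution. Thus, if some branching heuristic and some learning policy evaluate a formula quickly, the formula has a short proof. It is natural to ask for the converse. Can a formula with a short proof be evaluated quickly by an algorithm that does not know the right heuristic?

In the propositional case there are three classical answers. Refutations of constant width are found in polynomial time, small tree-like refutations in quasi-polynomial time, and small general refutations in subexponential time (Clegg, Edmonds, & Impagliazzo, 1996; Beame & Pitassi, 1996; Ben-Sasson & Wigderson, 2001). Two obstacles stand in the way of similar results for QBFs. Short Q-resolution proofs need not be narrow, even if they are tree-like (Beyersdorff, Chew, Mahajan, & Shukla, 2016). Moreover, a proof contains the moves of the winning player, so finding one is at least as hard as finding a satisfying assignment.

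In this paper we get around both obstacles by using clauses and terms together. It is hard to tell whether a formula has a short clause proof, and it is hard to tell whether it has a short term proof. If one of the two is known to exist, however, it is much easier to tell which. Consider a prenex CNF formula with $n$ variables and $d$ quantifier blocks, which is promised to have a proof within a given size bound $S\ge n$ or width bound $k$. Omitting polynomial factors in the length of the formula, we prove the following.

1. If the proof has size at most $S$, the value of the formula can be computed in time $2^{O(\sqrt{dn\log S}\,\log n)}$, and in time $2^{o(n)}$ if $d\log S=o(n)$ (Theorem 3). For proofs of polynomial size, this allows $o(n/\log n)$ alternations.
2. If the proof has width at most $k$, the time is $n^{O(dk)}$ (Theorem 4).
3. If the proof is tree-like of size at most $S$, and $d$ is fixed, the time is $n^{O(\log^d S)}$ (Theorem 5).
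4. For fixed $d$ and $S$ in unary, the problem in item 1 is polynomially equivalent to telling satisfiable CNF formulas from those with a short resolution refutation (Theorem 6 and Corollary 1).

For each fixed $d$, then, all three propositional results have counterparts for QBF evaluation. We also show that, with logarithmically many blocks, the tree-like problem is already as hard as the propositional problem of item 4, under quasi-polynomial reductions (Theorem 7).

Section 2 fixes the notation, and Section 3 puts clause and term proofs in a common form. Section 4 introduces the game and proves the main theorem. Section 5 treats tree-like proofs, and Section 6 gives the reductions to and from propositional resolution. Conclusions and related work come last.

Throughout, resolution on QBFs excludes long-distance steps and dependency schemes.

## 2. Quantified Boolean Logic and Clause/Term Resolution

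We consider QBFs of the form
$$\varphi=Q_1X_1\,Q_2X_2\ldots Q_dX_d\;\Phi,$$
where

- the *blocks* $X_1,\ldots,X_d$ are disjoint nonempty sets, with $n\ge2$ variables in total;
- the quantifiers $Q_1,\ldots,Q_d$ alternate; and
- the *matrix* $\Phi$ is a set of non-tautological clauses in these variables.

Blocks are numbered from the outside in. We write $|\varphi|$ for the length of $\varphi$, and $\bar l$ for the complement of a literal $l$.

We regard $\exists$ and $\forall$ as *players*, and write $\bar P$ for the opponent of $P$. The index $j$, the block $X_j$ and its literals *belong* to $Q_j$. By convention, the index $d+1$ belongs to $\bar Q_d$. The *winner* of $\varphi$ is $\exists$ if $\varphi$ is true, and $\forall$ otherwise.

An *assignment* is a consistent set of literals, and so may be partial. For a set of literals $\lambda$, we write $\lambda_{<j}$ and $\lambda_{\le j}$ for its parts in the blocks before $j$ and up to $j$.

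The minimal form $min(C)$ of a clause $C$ is obtained by deleting the universal literals that come after all existential literals of $C$ in the prefix. The minimal form of a term is defined dually. There are two kinds of *proofs* of $\varphi$.

- A *clause proof* starts from the clauses $min(C)$ with $C\in\Phi$. From two clauses that clash on exactly one variable, which must be existential, it infers the minimal form of their resolvent. It ends with the empty clause.
- A *term proof* starts from terms $min(T)$, where $T$ is an assignment meeting every clause of $\Phi$. From two terms that clash on exactly one variable, which must be universal, it infers the minimal form of their resolvent. It ends with the empty term.

The *size* of a proof is its number of clauses or terms. Its *width* is the largest number of existential literals in a clause, or of universal literals in a term. It is *tree-like* if each occurrence of a clause or term is used at most once as an antecedent.

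**Theorem 1 (Kleine Büning et al., 1995; Giunchiglia et al., 2006)** *A QBF is false if and only if it has a clause proof, and true if and only if it has a term proof.*

A run of the learning procedure *Q-DLL-LN* of Giunchiglia et al. (2006) with $t$ inference steps yields a proof of size $O(t)$, whatever the heuristic and the learning policy. For their backjumping procedure *Q-DLL-BJ*, the proof is tree-like.

A standard observation shows why we do not search for proofs. Let $G=\{C_1,\ldots,C_m\}$ be a 3-CNF formula in the variables $X$, and consider
$$\exists X\,G\qquad\text{and}\qquad \forall X\,\exists u_1\ldots u_m\ \big(\{\{u_1,\ldots,u_m\}\}\cup\{\{\bar u_i,\bar l\}: i\le m,\ l\in C_i\}\big).$$
If $G$ is unsatisfiable, the first formula is false and the second is true. If $G$ is satisfiable, the first has a term proof of size 1. The second then has a tree-like clause proof of size $2m+1$, obtained by choosing a true literal in each $C_i$. Under the Exponential Time Hypothesis, 3-SAT cannot be solved in time $2^{o(|X|+m)}$ (Impagliazzo, Paturi, & Zane, 2001). Under that hypothesis, therefore, linear-size proofs of either kind cannot be found in time $2^{o(n)}$.

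## 3. Certificates and Configurations

In this section we first give a description of proofs that is the same for both players. We then describe the state of a player who reads a proof backwards.

### 3.1 Certificates

An assignment is *$\exists$-final* if it meets every clause of $\Phi$. It is *$\forall$-final* if it contains the complement of every literal of some clause of $\Phi$.

A *$P$-certificate* is a sequence of assignments $\lambda_1,\ldots,\lambda_s$, called *lines*, with $\lambda_s=\emptyset$. Each line $v$ comes with one of three justifications.

- **(A)** $\lambda_v$ is $P$-final.
- **(R)** For a variable $z$, there are *premises* $v',v''<v$ with $\lambda_{v'}\subseteq\lambda_v\cup\{z\}$ and $\lambda_{v''}\subseteq\lambda_v\cup\{\bar z\}$. We call them the premises *for* $z$ and *for* $\bar z$.
- **(M)** For a block $j$ of $P$, the line $\lambda_v$ lies in the blocks before $j$, and there is a premise $v'<v$ such that $\lambda_{v'}\setminus\lambda_v$ lies in block $j$.

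A certificate is *tree-like* if each line is used at most once as a premise.

For instance, the QBF
$$\exists x\,\forall y\,\exists z\ \{\{x,y,z\},\{\bar x,\bar y,z\},\{\bar z\}\}\tag{1}$$
has a $\forall$-certificate with eight lines. They are $\{\bar x,\bar y,\bar z\}$, $\{x,y,\bar z\}$ and $\{z\}$ by (A); $\{\bar x,\bar y\}$ and $\{x,y\}$ by (R); $\{\bar x\}$ and $\{x\}$ by (M); and $\emptyset$ by (R).

**Lemma 1**

1. *A proof of size $S$ and width $k$ yields a certificate for the winner $P$ with at most $(d+1)S$ lines. At most $S$ of them are (A) lines, and each line has at most $k$ literals of $\bar P$.*
2. *Suppose that all (R) lines of a $P$-certificate are on variables of $\bar P$. Then it yields a proof of no greater size, which is a term proof if $P=\exists$ and a clause proof if $P=\forall$.*

*Both translations preserve being tree-like.*

**Proof.** We consider terms. For clauses, replace each clause by the set of complements of its literals.

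Before it is put in minimal form, an initial term is an (A) line and a resolvent is an (R) line. Delete the superfluous existential literals one block at a time, innermost block first. This takes at most $d$ (M) lines, and proves the first part.

For the second part we derive, by induction on $v$, a minimal term contained in $\lambda_v$. For (A), take $min(\lambda_v)$. For (R), reuse the term of a premise if it is contained in $\lambda_v$; otherwise the two terms clash exactly on $z$, and we resolve them. For (M), the term of the premise is minimal and lies in the blocks up to the existential block $j$. It therefore has no literal in block $j$, and is contained in $\lambda_v$. $\square$

### 3.2 Configurations

A *$P$-stack* is a sequence of line numbers
$$s=a_0\ge a_1\ge\cdots\ge a_d\ge a_{d+1}$$
with $a_j=a_{j-1}$ for each block $j\le d$ of $\bar P$. We call $a_{d+1}$ the *current line*. Intuitively, $a_j$ is the line from which $P$ took its values for block $j$. With $q=\lceil d/2\rceil+1$, there are at most $s^q$ stacks.

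Fix a $P$-certificate and a $P$-stack $c$. We define

- $\gamma(c)$ as the assignment to all variables of $P$ in which a variable $x$ of block $j$ is true if and only if $x\in\lambda_{a_j}$;
- $B(c)$ as $\gamma(c)\cup\lambda_{a_0}\cup\cdots\cup\lambda_{a_{d+1}}$; and
- $\nu(c)$ as the set of literals of $\bar P$ in $B(c)$.

The stack $c$ is a *configuration* if $B(c)$ is consistent and, for each $j\le d$, the line $\lambda_{a_j}$ lies in the blocks up to $j$. The stack $(s,\ldots,s)$ is the *initial* configuration.

We use three operations on a configuration $c$.

- **Step.** Suppose the current line is an (R) line on $z$, and $l$ is a literal of $z$ consistent with $B(c)$. Then $c^l$ is obtained by replacing $a_{d+1}$ with its premise for $l$.
- **Move.** Suppose the current line is an (M) line of block $j$, with premise $v'$. Then $c^+=(a_0,\ldots,a_{j-1},v',\ldots,v')$.
- **Cut.** If $j\le d+1$ belongs to $\bar P$, then $c|j$ is obtained by replacing every entry after $a_j$ with $a_j$.

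**Lemma 2** *Each operation produces a configuration. Moreover:*

1. *A step decreases $a_{d+1}$, preserves the other entries and $\gamma$, and gives $\nu(c^l)\subseteq\nu(c)\cup\{l\}$.*
2. *A move at block $j$ decreases $a_j$, preserves $a_0,\ldots,a_{j-1}$ and $\gamma_{<j}$, and gives $\nu(c^+)\subseteq\nu(c)_{<j}$.*
3. *A cut at $j$ preserves $a_0,\ldots,a_j$ and $\gamma_{\le j}$, and gives $\nu(c|j)\subseteq\nu(c)_{<j}$.*

**Proof.** Each result is a stack, and the values of $\gamma$ on block $i$ depend only on $a_i$.

For a step, $B(c^l)\subseteq B(c)\cup\{l\}$.

For a move, $v'<a_{d+1}\le a_j$. The lines $a_0,\ldots,a_{j-1}$ lie before block $j$, and $\lambda_{v'}$ lies in the blocks up to $j$. Before block $j$, the set $B(c^+)$ is contained in $B(c)$. In block $j$, the literals of $\lambda_{v'}$ belong to $\gamma(c^+)$ by definition. After block $j$, only $\gamma(c^+)$ contributes.

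For a cut at $j\le d$, we have $a_j=a_{j-1}$. All lines of $c|j$ are thus among $a_0,\ldots,a_{j-1}$, and lie before block $j$, where $\gamma$ is unchanged. A cut at $d+1$ changes nothing. $\square$

## 4. Evaluation by a Game with Bounded Memory

In this section we first define a game that depends only on $\varphi$ and on a memory bound $w$ (Subsection 4.1). We then show how a player can save memory by guessing (Subsection 4.2), and prove that a player with a short certificate wins for small $w$ (Subsection 4.3).

### 4.1 The Game

The game $G_w(\varphi)$ is played on a *board* $\mu$, which is an assignment and is initially empty. The *load* of $P$ is the number of literals of $\bar P$ on the board. A player whose load exceeds $w$ loses at once. A *reset at $j$* removes from the board all literals of the blocks $j,\ldots,d$ and starts a new round.

A round consists of a turn of $\exists$, a turn of $\forall$ and a showdown, unless a reset ends it earlier. During its turn, $P$ performs any number of the following actions.

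- **Forget.** $P$ removes a literal of $\bar P$ from the board.
- **Ask.** $P$ names a variable of $\bar P$ that is not on the board, and $\bar P$ puts one of its two literals there.

The turn ends in one of two ways.

- **Revise.** $P$ names one of its blocks $j\le d$, and a reset at $j$ occurs.
- **Pass.** The round goes on.

If both players pass, the *showdown* takes place.

1. $\forall$ names a clause $C\in\Phi$ with $C\cap\mu=\emptyset$.
2. $\exists$ names a literal $l\in C$ with $\bar l\notin\mu$.
3. If $l$ is existential, $l$ is put on the board. If $l$ is universal, $\bar l$ is put on the board.
4. A reset at $i+1$ occurs, where $i$ is the block of $l$.

A player who cannot make the required choice loses. Thus, in a showdown the players disagree about a variable that is not on the board. Its owner prevails, and the index of the reset belongs to the other player.

An infinite play is decided as follows. If a turn never ends, the player whose turn it is loses. Otherwise, let $j$ be the least index at which there are infinitely many resets. The player to whom $j$ belongs loses.

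For instance, on (1) player $\forall$ asks for $x$, revises block 2, and from then on gives $y$ the value of $x$. Player $\exists$ can take $x$ off the board only by revising block 1, and loses by doing so forever.

Recall that in a *parity game* each position has a priority, and the winner of a play is determined by the parity of the least priority seen infinitely often.

**Theorem 2 (Calude, Jain, Khoussainov, Li, & Stephan, 2017)** *The winner of a parity game with $N$ positions and priorities at most $\log_2N$ can be computed in deterministic time $N^{O(1)}$.*

Let $b(n,w)=\sum_{i\le2w+1}2^i\binom ni$. This number is at most $(2n+1)^{2w+1}$, and it is $2^{o(n)}$ if $w=o(n)$.

**Lemma 3** *The winner of $G_w(\varphi)$ can be computed in time $(|\varphi|\,2^d\,b(n,w))^{O(1)}$.*

**Proof.** A position consists of the board, the phase of the round, and possibly a pending variable, clause or reset index. There are $O(|\varphi|\,b(n,w))$ positions.

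The indices of one player all have the same parity. Give a reset at $j$ priority $j$. Give the positions within a turn of $P$ whichever of $d+2$ and $d+3$ has the parity of $P$, and give showdown positions priority $d+3$. Turn each final position into a loop with the parity of the loser. Then $P$ loses a play exactly if the least priority seen infinitely often has the parity of $P$. Add $2^{d+3}$ unreachable positions and apply Theorem 2. $\square$

### 4.2 Guessing

The lines of a short certificate may be too long for the board. A player will therefore guess most of the values it needs, and keep on the board only the values that it did not guess or guessed wrongly.

Let $z_1,\ldots,z_m$, with $m\le n$, be the variables of $\bar P$ in prefix order. A *guesser* is a rule which, given $i$ and an assignment to some of $z_1,\ldots,z_{i-1}$, either *proposes* a literal of $z_i$ or *abstains*.

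For a set of literals $D$, we build an assignment $\rho(D)$ by scanning $z_1,\ldots,z_m$ and applying the guesser to the part built so far.

- If the guesser abstains, nothing is added.
- If it proposes $l$ and $\bar l\notin D$, then $l$ is added.
- If it proposes $l$ and $\bar l\in D$, then $\bar l$ is added as a *correction*.

The set $D$ is *admissible* if all its members are added as corrections.

The part of $\rho(D)$ up to $z_i$ depends only on the part of $D$ up to $z_i$. Hence, if $D$ is admissible, so are its initial segments. Further, if $l\in\rho(D)\setminus D$ is a literal of $z_i$, then the part of $D$ before $z_i$ together with $\bar l$ is admissible.

**Lemma 4** *Let $M\ge2$, and let $\mathcal F$ be a family of at most $M$ assignments to the variables of $\bar P$. There is a guesser such that*
$$|D|+|F\setminus\rho(D)|\le6\sqrt{n\ln M}$$
*for every admissible $D$ and every $F\in\mathcal F$ consistent with $\rho(D)$.*

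**Proof.** Let $\varepsilon=\sqrt{\ln M/(2n)}$. If $\varepsilon>1$, the guesser that always abstains will do, because $D=\emptyset$ and $|F|\le n$. Assume $\varepsilon\le1$.

At each point of the scan, give $F\in\mathcal F$ weight 0 if it clashes with the assignment built so far. Otherwise give it weight $(1+\varepsilon)^a$, where $a$ is the number of its literals on variables that have been scanned and left unassigned. Let $W$ be the total weight, which is initially at most $M$.

If the sets containing some literal $l$ of $z_i$ have total weight greater than $\varepsilon W$, the guesser proposes such an $l$. Otherwise it abstains. Then

- an abstention multiplies $W$ by at most $1+2\varepsilon^2$;
- a correction multiplies $W$ by at most $1-\varepsilon$; and
- an uncorrected proposal does not increase $W$.

If $F$ is consistent with $\rho(D)$, its final weight is $(1+\varepsilon)^{|F\setminus\rho(D)|}$. Therefore
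$$(1+\varepsilon)^{|F\setminus\rho(D)|}\le Me^{2\varepsilon^2n}e^{-\varepsilon|D|}=M^2e^{-\varepsilon|D|}.$$
Since $\ln(1+\varepsilon)\ge\varepsilon/2$, we get $|D|+|F\setminus\rho(D)|\le4\ln M/\varepsilon=4\sqrt{2n\ln M}$. $\square$

### 4.3 Short Proofs Win the Game

**Lemma 5** *Fix a $P$-certificate and a guesser. Suppose that $|D|+|\nu(c)\setminus\rho(D)|\le h$ whenever $D$ is admissible, $c$ is a configuration, and $\nu(c)\cup\rho(D)$ is consistent. Then $P$ wins $G_w(\varphi)$ for every $w\ge h+1$.*

**Proof.** Player $P$ privately keeps a configuration $c$ and an admissible set $D$. At the start, $c$ is the initial configuration and $D$ is empty. Let
$$H=D\cup(\nu(c)\setminus\rho(D)).$$
The strategy maintains three invariants:

- **(I1)** the literals of $P$ on the board belong to $\gamma(c)$;
- **(I2)** $\nu(c)\cup\rho(D)$ is consistent;
- **(I3)** the board contains $H$.

They hold at the start, and (I2) implies $|H|\le h$. When asked about a variable, $P$ answers according to $\gamma(c)$.

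*The turn of $P$.* Player $P$ repeats the following. It forgets all literals of $\bar P$ outside $H$, and then looks at the current line.

1. At an (A) line, $P$ passes.
2. At an (R) line on $z$, if $B(c)\cup\rho(D)$ contains a literal $l$ of $z$, then $P$ sets $c:=c^l$. Otherwise $z$ belongs to $\bar P$ and is not on the board. Then $P$ asks for $z$, receives a literal $l$, and sets $c:=c^l$.
3. At an (M) line of block $j$, player $P$ sets $c:=c^+$ and $D:=D_{<j}$, and revises $j$.

Case 2 preserves the invariants by Lemma 2(1). It also decreases the current line, so the turn ends.

In case 3, both $\gamma$ and $\rho$ are unchanged before block $j$, and the new $\nu$ is contained in the old $\nu_{<j}$. Hence (I2) holds, and the new $H$ is contained in the old $H_{<j}$. The reset keeps exactly the part of the board before block $j$, so (I1) and (I3) hold too.

*Revisions by $\bar P$.* If $\bar P$ revises $j$, then $P$ sets $c:=c|j$ and $D:=D_{<j}$. The invariants are preserved as in case 3, now by Lemma 2(3).

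*The showdown.* Since $P$ has passed, its current line is an (A) line and $B(c)$ is $P$-final. The literals of $\bar P$ on the board are exactly those in $H$. By (I1) and (I2), $B(c)$ is consistent with the board.

If $P=\forall$, it names a clause falsified by $B(c)$. If $P=\exists$, it names a literal of $C\cap B(c)$. Both choices are legal. In either case, the disputed variable $z$ is not on the board and has a literal $l^*\in B(c)$. Let $i$ be the block of $z$.

- If $z$ belongs to $P$, then $l^*\in\gamma(c)$ is put on the board. The index $i+1$ belongs to $\bar P$, and $P$ proceeds as for a revision by $\bar P$, with $j=i+1$.
- If $z$ belongs to $\bar P$, then $\overline{l^*}$ is put on the board. Here $l^*\in\nu(c)$, and $l^*\notin H$ by (I3). Hence $l^*\in\rho(D)\setminus D$, and we say that $P$ has *guessed wrongly*. Player $P$ replaces $D$ by its part before $z$ together with $\overline{l^*}$, and sets $c:=c|i$.

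After a wrong guess, the new $D$ is admissible. The new $\nu$ is contained in the old $\nu_{<i}$, and $\rho$ is unchanged before block $i$, so (I2) holds. The new $H$ is contained in the old $H_{\le i}$ together with $\overline{l^*}$, so it survives the reset at $i+1$. Finally, (I1) holds because $\gamma_{\le i}$ is unchanged.

*The load.* The load of $P$ grows only when $P$ asks or in a showdown. Just before either event it equals $|H|$, so it never exceeds $h+1$. Thus $P$ loses no finite play.

*Infinite plays.* Every turn of $P$ ends. Suppose that $j$ is the least index with infinitely many resets, and that $j$ belongs to $P$. Consider the part of the play after the last reset at an index smaller than $j$.

An update that accompanies a reset at $j'>j$ changes neither $D_{<j}$ nor $a_j$. This is immediate from Lemma 2, except for a wrong guess. In that case the block $j'-1$ belongs to $\bar P$, so $j'-1>j$, and the same conclusion holds.

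A reset at $j$ comes either from a revision by $P$ or from a wrong guess in block $j-1$. A revision leaves $D_{<j}$ unchanged. A wrong guess adds a variable to $D_{<j}$ and keeps all earlier ones. It therefore increases, in lexicographic order, the 0/1 vector that records which variables occur in $D_{<j}$. So there are only finitely many such wrong guesses.

After the last of them, every reset at $j$ is a revision by $P$, and in particular $j\le d$. Each of these revisions decreases $a_j$, and nothing else changes $a_j$. This cannot happen infinitely often, a contradiction. $\square$

**Theorem 3** *There is a deterministic algorithm which, given $\varphi$ and $S\ge n$, returns the value of $\varphi$ whenever $\varphi$ has a clause proof or a term proof of size at most $S$. It runs in time*
$$|\varphi|^{O(1)}\cdot2^{O(\sqrt{dn\log S}\,\log n)}.$$
*On any family of inputs with $d\log S=o(n)$, it runs in time $|\varphi|^{O(1)}2^{o(n)}$.*

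**Proof.** Let $s=(d+1)S$ and $w=1+\lceil6\sqrt{nq\ln s}\,\rceil$. The algorithm returns TRUE if and only if $\exists$ wins $G_w(\varphi)$.

By Lemma 1, the winner $P$ of $\varphi$ has a certificate with at most $s$ lines. Apply Lemma 4 with $M=s^q$ to the family of all sets $\nu(c)$, where $c$ is a configuration. By Lemma 5, $P$ wins $G_w(\varphi)$, so the answer is correct.

Since $d\le n\le S$, we have $w=O(\sqrt{dn\log S})$ and $d=O(w)$. Both time bounds follow from Lemma 3. $\square$

The certificate and the guesser occur only in the analysis. The algorithm computes neither of them.

**Theorem 4** *There is a deterministic algorithm which, given $\varphi$ and $k\ge1$, runs in time $|\varphi|^{O(1)}n^{O(dk)}$ and returns the value of $\varphi$ whenever $\varphi$ has a proof of width at most $k$.*

**Proof.** A configuration involves at most $q$ distinct nonempty lines, so $|\nu(c)|\le qk$. Apply Lemma 5 with the guesser that always abstains, and solve $G_{qk+1}(\varphi)$ by Lemma 3. $\square$

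If $S$ is not known, one can solve $G_w(\varphi)$ for $w=1,2,\ldots$. All answers are correct from the value of $w$ used in Theorem 3 onwards, although the algorithm does not detect when that value is reached.

## 5. Evaluation with Tree-Like Proofs

In this section we consider tree-like proofs, such as those produced by backjumping without learning. We first present a recursive procedure, and then prove its correctness and bound its running time.

The procedure *Eval* in Figure 1 returns a player. Its arguments are

- a block $j$, and an assignment $\rho$ within the blocks up to $j$;
- a pair $O=(O_\exists,O_\forall)$ of *tests*, where $O_Q$ accepts or rejects assignments to the variables of $\bar Q$; and
- a pair $k=(k_\exists,k_\forall)$ of integer *budgets*.

We write $k-Q$ for the result of decreasing $k_Q$ by one, and `opp(Q)` for $\bar Q$.

```
0  function Eval(j, ρ, O, k)
1    if (⟨k_Q < 0 for a player Q⟩) return opp(Q);
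2    while (⟨for some player Q and some literal l of opp(Q), in a block ≤ j
            and unassigned in ρ, Eval(j, ρ ∪ {l}, O, k − Q) = Q⟩)
       ρ := ρ ∪ {¬l};
3    if (j < d)
4      Q := ⟨the player to whom block j+1 belongs⟩;
5      O' := ⟨O with O_Q extended to accept also every σ such that
              ρ ∪ σ_{≤j} is consistent and Eval(j, ρ ∪ σ_{≤j}, O, k − Q) = Q⟩;
6      return Eval(j+1, ρ, O', k);
7    if (⟨for some Q, O_Q accepts the set of literals of opp(Q) in ρ⟩) return Q;
8    if (⟨some clause of Φ has no literal in ρ, and all its existential
         literals are false in ρ⟩) return ∀; else return ∃.
```

Figure 1: The algorithm of *Eval*.

Line 5 only stores the current arguments. The call described there is made when the test is applied, at line 7.

Fix a tree-like $P$-certificate, drawn with its last line at the top. Let $\theta$ be an assignment within the blocks up to $j$, and let $v$ be a line consistent with $\theta$. The tree $T_j(v,\theta)$ is obtained by descending from $v$ with two restrictions.

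- At an (R) line on a variable with a literal $l\in\theta$, only the premise for $l$ is followed.
- The descent stops at (M) lines of blocks up to $j$. These leaves are called *exits*.

Every line of this tree is consistent with $\theta$, and extending $\theta$ can only prune the tree.

A *claim* of $P$ for a call $\mathit{Eval}(j,\rho,O,k)$ is a pair $(\gamma,v)$, where $\gamma$ assigns exactly the variables of $P$ in the blocks up to $j$, and

- **(a)** $\theta=\rho\cup\gamma$ is consistent and contains $\lambda_v$;
- **(b)** $T_j(v,\theta)$ has at most $2^{k_P}$ leaves;
- **(c)** for each exit $u$ of this tree, $O_P$ accepts every $\sigma$ that contains the literals of $\bar P$ in $\lambda_u\cup\rho$;
- **(d)** $O_{\bar P}$ rejects every $\sigma$ with $\sigma_{\le j}\subseteq\gamma$.

**Lemma 6** *If $P$ has a claim for a call with budgets at least $-1$, then the call returns $P$.*

**Proof.** We use induction on $k_\exists+k_\forall+d-j$, treating the tests as arbitrary predicates. By (b) we have $k_P\ge0$, so line 1 can only return $P$.

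The loop at line 2 preserves the claim $(\gamma,v)$. If $Q=P$, the loop adds a literal of $\bar P$ to $\rho$, which preserves (a)–(d). If $Q=\bar P$, then $l\notin\gamma$, since otherwise $(\gamma,v)$ would be a claim for the inner call, and that call would return $P$. Hence $\bar l\in\gamma$, and $\theta$ does not change.

From now on, let $\rho$, $\theta$ and $T=T_j(v,\theta)$ have their values at the end of the loop. By the induction hypothesis:

> $(*)$ If $l$ is a literal of $\bar P$ in a block up to $j$, unassigned in $\theta$, then $T_j(v,\theta\cup\{l\})$ has more than $2^{k_P-1}$ leaves.

There are three cases.

1. *$j<d$, and block $j+1$ belongs to $\bar P$.* Then $T_{j+1}(v,\theta)=T$. If $\sigma_{\le j}\subseteq\gamma$, then $(\gamma,v)$ is a claim for the call in line 5, which thus returns $P$. So $O'_{\bar P}$ satisfies (d), and $(\gamma,v)$ is a claim for the call in line 6.

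2. *$j<d$, and block $j+1$ belongs to $P$.* Call a node of $T$ *heavy* if its subtree has more than $2^{k_P-1}$ leaves. The heavy nodes lie on one path.

   Suppose that some (M) line of block $j+1$ is heavy, and let $u$ be the lowest one. The line $\lambda_u$ lies in the blocks up to $j$ and is consistent with $\theta$. A literal $l\in\lambda_u\setminus\theta$ would therefore be an unassigned literal of $\bar P$. The tree $T_j(v,\theta\cup\{\bar l\})$ would then omit the whole subtree of $u$, contradicting $(*)$. Hence $\lambda_u\subseteq\theta$. Let $v'$ be the premise of $u$, and let $\gamma'$ extend $\gamma$ to block $j+1$ in agreement with $\lambda_{v'}$. If there is no such heavy line, let $v'=v$ and let $\gamma'$ be any extension of $\gamma$ to block $j+1$.

   We show that $(\gamma',v')$ is a claim for the call in line 6. Conditions (a) and (d) are immediate. The tree $T_{j+1}(v',\rho\cup\gamma')$ is part of $T$, which gives (b). Each of its exits is either an exit of $T$, for which (c) is inherited, or an (M) line $u'$ of block $j+1$ that is not heavy. In the second case, let $\sigma$ contain the literals of $\bar P$ in $\lambda_{u'}\cup\rho$. Then $\lambda_{u'}\subseteq\theta\cup\sigma_{\le j}$, and $(\gamma,u')$ is a claim for $\mathit{Eval}(j,\rho\cup\sigma_{\le j},O,k-P)$. By induction, $O'_P$ accepts $\sigma$.

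3. *$j=d$.* Suppose that $T$ has a node with two children. The topmost such node is an (R) line on an unassigned variable of $\bar P$, and one of its children has at most $2^{k_P-1}$ leaves. This contradicts $(*)$. So $T$ is a path of (R) lines on variables of $\theta$, ending in a leaf $u$ with $\lambda_u\subseteq\theta$.

   By (d), line 7 does not return $\bar P$. If $u$ is an exit, line 7 returns $P$ by (c). Otherwise $\theta$ is $P$-final. If $P=\forall$, a clause falsified by $\theta$ meets the condition of line 8. If $P=\exists$, every clause has a literal in $\rho$ or an existential literal in $\gamma$, so no clause meets that condition. In both cases the result is $P$. $\square$

**Theorem 5** *There is a deterministic algorithm which, given $\varphi$ and $S\ge2$, returns the value of $\varphi$ whenever $\varphi$ has a tree-like proof of size at most $S$. With $K=\lceil\log_2S\rceil$, it runs in time $|\varphi|^{O(1)}n^{O((2K+2)^d)}$.*

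**Proof.** Call $\mathit{Eval}(1,\emptyset,O,(K,K))$, with tests that reject everything. Let $P$ be the winner of $\varphi$, with the certificate given by Lemma 1.

If the certificate has an (M) line of block 1, take one with no other such line below it. That line is empty, so its premise $v$ lies in block 1; let $\gamma$ extend $\lambda_v$. Otherwise, let $v$ be the last line and let $\gamma$ be arbitrary. In both cases there are no exits, and $(\gamma,v)$ is a claim. By Lemma 6, the call returns $P$.

To bound the time, attach a vector $(\kappa_1,\ldots,\kappa_d)$ to each call at block $j$. For $i<j$, let $\kappa_i$ be the value of $k_\exists+k_\forall$ in the call that extended the tests at block $i$. For $i\ge j$, let $\kappa_i$ be the present value of this sum. All entries lie between $-1$ and $2K$.

The call in line 6 keeps the vector. A call in line 2 preserves $\kappa_1,\ldots,\kappa_{j-1}$ and decreases $\kappa_j$. Line 7 makes at most one call for each block $i<d$, and this call preserves $\kappa_1,\ldots,\kappa_{i-1}$ and decreases $\kappa_i$. So every call other than those in line 6 decreases the vector lexicographically, and such calls are nested to depth at most $(2K+2)^d$. A call, together with its successors through line 6, makes $O(dn^2)$ of them. The bound follows. $\square$

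## 6. Clause/Term Resolution and Propositional Resolution

In this section we first reduce the promise problem of Theorem 3 to its propositional case. We then give a reduction in the other direction that needs only tree-like proofs.

### 6.1 From QBFs to Propositional Formulas

**Theorem 6** *Given $\varphi$ and $S\ge n$, one can construct in time $(|\varphi|S)^{O(1)}$ a CNF formula $F$ such that*

- *if $\varphi$ has a term proof of size at most $S$, then $F$ is satisfiable; and*
- *if $\varphi$ has a clause proof of size at most $S$, then $F$ has a propositional resolution refutation of size $|\varphi|^{O(1)}S^{O(d)}$.*

**Proof.** Let $s=(d+1)S$. The formula $F$ states that there is an $\exists$-certificate with $s$ lines. It has a variable $p_{v,l}$ for "$l\in\lambda_v$", and a variable $t_{v,J}$ for each possible justification $J$ of line $v$. Its clauses are:

- $\neg p_{v,l}\vee\neg p_{v,\bar l}$, $\ \neg p_{s,l}$ and $\bigvee_Jt_{v,J}$, for all $v$ and $l$;
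- for $J=(\mathrm A)$: $\ t_{v,J}\to\bigvee_{l\in C}p_{v,l}$ for each $C\in\Phi$;
- for $J=(\mathrm R,z,v',v'')$: $\ t_{v,J}\wedge p_{v',l}\to p_{v,l}$ for $l\ne z$, and $t_{v,J}\wedge p_{v'',l}\to p_{v,l}$ for $l\ne\bar z$;
- for $J=(\mathrm M,j,v')$: $\ t_{v,J}\to\neg p_{v,l}$ for $l$ in the blocks from $j$ on, and $t_{v,J}\wedge p_{v',l}\to p_{v,l}$ for $l$ outside block $j$.

For each disjunction of two literals over the variables $p_{v,l}$, we also add a new variable and the three clauses that define it as that disjunction. A certificate can be padded by repeating its first line, so the first assertion follows from Lemma 1.

Now fix a $\forall$-certificate with at most $s$ lines. We allow weakening and tautological axioms, which can be removed from a refutation without increasing its size.

Let $c=(b_0,\ldots,b_{d+1})$ be a configuration of this certificate, and let $a=(a_0,\ldots,a_{d+1})$ be an $\exists$-stack. For each literal $l$ of $\varphi$ we define $val(l)$. If $l$ is universal, $val(l)$ is its truth value under $\gamma(c)$. If $x$ is an existential variable of block $j$, then $val(x)=p_{a_j,x}$ and $val(\bar x)=\neg p_{a_j,x}$. Let $V(c,a)$ be the conjunction of

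- **(V1)** $\neg p_{a_j,l}$, for $0\le j\le d$ and $l$ in a block after $j$;
- **(V2)** $p_{a_j,l}\to val(l)$, for $0\le j\le d+1$ and all $l$;
- **(V3)** $val(l)$, for $l\in\nu(c)$.

Using the new variables, and omitting conjuncts that are identically true, $V(c,a)$ is a conjunction of literals. So $\neg V(c,a)$ is a clause.

The *key* of $(c,a)$ is $(\kappa_1,\ldots,\kappa_d,a_{d+1}+b_{d+1})$, where $\kappa_j$ is $a_j$ if block $j$ is existential and $b_j$ otherwise. We derive all the clauses $\neg V(c,a)$, in increasing lexicographic order of their keys.

Write $V=V(c,a)$. Say that a conjunction of literals $V'$ *follows locally* from $V$ and some assumed literals if each literal of $V'$ is implied by them together with a constant number of clauses of $F$ of length at most three. By the implicational completeness of resolution, we can then pass in $O(|V'|)$ steps from $\neg V'$ to the clause negating $V$ and the assumptions. We distinguish cases according to the current line of $c$.

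1. *An (R) line on $z$.* If $B(c)$ contains a literal $l$ of $z$, then $V(c^l,a)$ is contained in $V$. Otherwise $z$ is existential. For each $l\in\{z,\bar z\}$, the conjunction $V(c^l,a)$ is then contained in $V\wedge val(l)$, and we resolve on $val(z)$. In both cases the last entry of the key decreases.

2. *An (M) line of block $j$.* Let $a'=(a_0,\ldots,a_{j-1},a_{j-1},\ldots,a_{j-1})$. The pair $(c^+,a')$ has a smaller key, and $val$ is unchanged before block $j$. We check that $V(c^+,a')$ follows locally from $V$. Its conjuncts (V1) are in $V$, and by Lemma 2 so are its conjuncts (V3). Its conjuncts (V2) are in $V$ if $l$ lies before block $j$, and follow from (V1) otherwise.

3. *An (A) line.* Let $C\in\Phi$ be falsified by $B(c)$, and let $v=a_{d+1}$. We derive $\neg V\vee\neg t_{v,J}$ for each $J$, and then resolve with $\bigvee_Jt_{v,J}$.

   - Let $J=(\mathrm A)$. For each $l\in C$, $val(l)$ is false, either as a constant or by (V3). So $\neg p_{v,l}$ follows locally by (V2), and we use the clause $t_{v,J}\to\bigvee_{l\in C}p_{v,l}$.
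   - Let $J=(\mathrm R,z,v',v'')$. Split on $val(z)$, unless it is a constant. Suppose it is true, the other case being symmetric. Let $a'$ be $a$ with last entry $v'$, so that $(c,a')$ has a smaller key. The only new conjuncts of $V(c,a')$ are $p_{v',l}\to val(l)$. For $l=z$ this holds by assumption. For $l\neq z$, the literal $p_{v',l}$ implies $p_{v,l}$, and hence $val(l)$.
   - Let $J=(\mathrm M,j,v')$, and let $a'=(a_0,\ldots,a_{j-1},v',\ldots,v')$. The pair $(c|j,a')$ has a smaller key, because $v'<v\le a_j$. Again $val$ is unchanged before block $j$. The conjuncts (V3), and those for $a_0,\ldots,a_{j-1}$, follow as in case 2. Consider the conjuncts for $v'$ and a literal $l$. Before block $j$, the literal $p_{v',l}$ implies $p_{v,l}$, and hence $val(l)$. In block $j$, (V2) is a tautology or a consistency clause of $F$. After block $j$, the clauses for $J$ give $\neg p_{v',l}$, and hence (V1) and (V2).

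For the initial configuration and $a=(s,\ldots,s)$, every conjunct of $V$ follows locally from the unit clauses $\neg p_{s,l}$. This gives the empty clause. There are at most $s^{2q}=S^{O(d)}$ pairs, and each takes $(|\varphi|S)^{O(1)}$ steps. $\square$

The *canonical pair* of resolution (Razborov, 1994) is the following promise problem. Given a CNF formula and a bound in unary, decide whether the formula is satisfiable or has a resolution refutation within the bound. Resolution is *weakly automatable* exactly if this can be done in polynomial time (Pudlák, 2003).

**Corollary 1** *Fix $d\ge1$. Consider the problem of evaluating a QBF with at most $d$ blocks, given a bound in unary on the size of one of its proofs. This problem is equivalent to the canonical pair of resolution under polynomial-time many-one reductions. In particular, it can be solved in polynomial time if and only if resolution is weakly automatable.*

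**Proof.** One reduction is Theorem 6, after raising the bound to $n$ if necessary. For the other, map $G$ to $\exists X\,G$. A model of $G$ gives a term proof of size 1, and a resolution refutation gives a clause proof of no greater size. $\square$

### 6.2 Alternation in Place of Learning

The exponent in Theorem 5 grows quickly with $d$. The next theorem shows that a logarithmic number of alternations can do the work of learning, on true and false formulas at once.

**Theorem 7** *Given a CNF formula $G$ with $n$ variables and a number $m\ge2$, one can construct in time $|G|^{O(1)}(mn)^{O(\log m)}$ a QBF $\psi$ with $O(\log m)$ blocks such that*

- *if $G$ is satisfiable, then $\psi$ has a tree-like term proof of size $(mn)^{O(\log m)}$; and*
- *if $G$ has a resolution refutation of size at most $m$, then $\psi$ has a tree-like clause proof of size $(mn)^{O(\log m)}$.*

The proof is given in Appendix A. It follows that a version of Theorem 5 with one quasi-polynomial bound for all $d$ would solve the canonical pair of general resolution in quasi-polynomial time.

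## 7. Conclusions and Related Work

Giunchiglia et al. (2006) showed that a fast search yields a short clause or term proof. We have proved a converse at the level of truth values. If a proof of size at most $S\ge n$ is promised and $d\log S=o(n)$, then the formula can be evaluated in subexponential time. This holds although, under the Exponential Time Hypothesis, the proof itself cannot be found in that time. For fixed $d$, the bound has the same form as in the propositional case, and the problem is polynomially equivalent to that case. We know of no earlier subexponential algorithm under this promise. Without a promise, the known algorithms take time $2^{\Omega(n)}$ (see Santhanam & Williams, 2015).

The closest work concerns size and width. Beyersdorff et al. (2016) showed that the relation of Ben-Sasson and Wigderson (2001) fails for Q-resolution, and Clymo and Beyersdorff (2018) extended the failure to stronger systems. Beyersdorff, Blinkhorn, Mahajan, and Peitl (2023) obtained a size–width relation that depends on the number of alternations, and used it for lower bounds. These results concern refutations alone. In our game the memory of both players is bounded at the same time, and this is what makes the game small enough to solve.

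Several of our ingredients have earlier sources.

- Reading a proof as a strategy is due to Goultiaeva, Van Gelder, and Bacchus (2011) and to Balabanov and Jiang (2012). A cost of $S^{O(d)}$ also appears in the simulation of Q-resolution by expansion (Beyersdorff, Chew, Clymo, & Mahajan, 2019).
- Asking and forgetting come from the pebble game for resolution width (Atserias & Dalmau, 2008). Chen and Dalmau (2005) use a different pebble game for quantified constraints.
- Lemma 4 is an online form of the restriction argument of Clegg et al. (1996). Its proof uses multiplicative weights (Littlestone & Warmuth, 1994). Trading mistakes against abstentions was studied by Sayedi, Zadimoghaddam, and Blum (2010).
- The loop of *Eval* follows Beame and Pitassi (1996). The use of one budget for each player recalls the parity game algorithm of Parys (2019).
- For a purely universal prefix, Theorem 6 is essentially the dual of a known fact: a satisfying assignment yields a short proof that there is no short refutation (Pudlák, 2003; see also Atserias & Bonet, 2004).

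Certificates allow (R) lines on any variable. Theorems 3–6 therefore also hold if clause proofs may resolve on universal variables, as in QU-resolution (Van Gelder, 2012), and dually for terms. They do not cover long-distance resolution, which underlies the learning scheme of Zhang and Malik (2002) and the solver model of Beyersdorff and Böhm (2023). We leave open whether a subexponential bound holds for long-distance proofs, and whether the dependence on $d$ in Theorem 3 can be reduced. Our results are asymptotic, and we make no claim about the practical performance of the algorithms.

## Appendix A. Proof of Theorem 7

We first construct $\psi$, and then describe a certificate for each player. The idea is that $\forall$ writes down a refutation, and the players take turns fixing the bits of the index of its first false clause.

*The formula.* Increasing $m$ by a factor of at most 4, assume $m=2^k$ with $k$ even. An *index* is a $k$-bit number $i$, and $i[j]$ is the number formed by its $j$ most significant bits, with $i[0]=0$. Let $X$ be the variables of $G$. The prefix of $\psi$ is
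$$\exists X\,\forall R\,\exists Y_1\,\forall Y_2\ldots\forall Y_k\,\exists Y_{k+1}.$$

The block $R$ has a variable $r_{i,l}$ for each index $i<m-1$ and each literal $l$ over $X$, and $r_{m-1,l}$ stands for FALSE. These variables describe clauses $C_i=\{l:r_{i,l}\text{ is true}\}$. A literal $l$ is a *witness* for $i$ if both $r_{i,l}$ and $l$ are true. An index is *false* if it has no witness.

The block $Y_j$ encodes in binary an index $i_j$ if $j\le k$, and a literal $l_{j-1}$ if $j\ge2$. Every bit string is made to encode some value. Put $i_0=m-1$.

A *referee* goes through $j=1,\ldots,k$ and stops at the first verdict.

1. If $l_j$ is a witness for $i_j$, or if $i_j[j-1]>i_{j-1}[j-1]$, then the owner of $Y_j$ loses.
2. Otherwise, if $i_j[j-1]<i_{j-1}[j-1]$, then the owner of $Y_j$ wins.

If no verdict is reached, $\exists$ wins. The referee is a decision tree of depth $O(k\log(mn))$. The matrix of $\psi$ consists of $G$ and of the negation of each branch on which $\forall$ wins. An assignment containing such a branch is $\forall$-final. Since distinct branches clash, an assignment containing a model of $G$ and a branch on which $\exists$ wins is $\exists$-final.

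*Building certificates.* We describe a tree-like $P$-certificate from the empty line downwards. Player $P$ holds an assignment and has two operations.

- It may *query* an unassigned variable of $\bar P$. This is an (R) line.
- It may *play* one of its blocks, by discarding the literals of that block and of all later blocks, and then assigning the block. This is an (M) line. Discarding is free, because a premise may omit literals.

By Lemma 1(2), it suffices to reach a $P$-final assignment on every branch of a tree of size $(mn)^{O(k)}$.

If $G$ is satisfiable, $P=\exists$ first plays a model of $G$ on $X$. If $G$ has a refutation of size at most $m$, then $P=\forall$ first plays it on $R$, padded with clauses of $G$ so that the empty clause is $C_{m-1}$.

In either case, $P$ can then *examine* an index by querying the relevant variables of $X\cup R$ until a witness appears or none is left. This has at most $2n+1$ outcomes. Literals over $X\cup R$ are never discarded.

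Let $Y_j$ belong to $P$, with $j\le k$. We say that $P$ is *at $(j,i)$* if its assignment covers $Y_1,\ldots,Y_{j-1}$ and shows that

- the indices $i,i_1,\ldots,i_{j-1}$ are false;
- $i_h[h-1]=i_{h-1}[h-1]$ for $1\le h<j$; and
- $i[j-1]\le i_{j-1}[j-1]$.

In this situation the referee reaches no verdict before $j$.

*A stage.* At $(j,i)$, player $P$ plays $Y_j$ with $i_j=i$, and queries all of $Y_{j+1}$. If $i[j-1]<i_{j-1}[j-1]$, the verdict is for $P$.

Otherwise, if $j<k$, then $P$ examines $i'=i_{j+1}$ and *responds* as follows.

1. If $i'$ is not false, or if $i'[j]>i[j]$, then $P$ plays $Y_{j+2}$, choosing a witness for $i'$ as $l_{j+1}$ if there is one. The verdict is for $P$.
2. If $i'$ is false and $i'[j]<i[j]$, then $P$ continues at $(j,i')$.
3. If $i'$ is false and $i'[j]=i[j]$, then $P$ continues at $(j+2,i')$, unless $j+2=k+1$. In that case $P=\exists$, and it plays $Y_{k+1}$ arbitrarily. The verdict is then for $\exists$.

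In the remaining case, $j=k$ and $P=\forall$. If $C_i\in G$, the assignment is $\forall$-final. If not, $\forall$ queries the variable resolved on to obtain $C_i$, unless it is already assigned. This shows that one antecedent $i'<i$ is false, and $\forall$ continues at $(k,i')$.

Player $\exists$ starts at $(1,m-1)$. Player $\forall$ starts by querying $Y_1$, examining $i_1$ and responding with $j=0$, where response 2 cannot occur.

Once the verdict is known to be for $P$, all variables of $P$ and all blocks $Y_h$ that the referee reads are assigned. At most $2k$ further queries over $X\cup R$ complete a branch of the referee, and the assignment is then $P$-final.

*The size.* Consecutive stages with the same $j$ have strictly decreasing values of $i[j]$. Only two of these values extend $i_{j-1}[j-1]$, and a smaller one gives an immediate verdict. Since $j$ never decreases, a branch has at most $3k$ stages. Each stage has $(mn)^{O(1)}$ outcomes and lines, so the certificate has size $(mn)^{O(k)}$. $\square$

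## References

Atserias, A., & Bonet, M. L. (2004). On the automatizability of resolution and related propositional proof systems. *Information and Computation, 189*(2).

Atserias, A., & Dalmau, V. (2008). A combinatorial characterization of resolution width. *Journal of Computer and System Sciences, 74*(3).

Balabanov, V., & Jiang, J.-H. R. (2012). Unified QBF certification and its applications. *Formal Methods in System Design, 41*(1).

Beame, P., & Pitassi, T. (1996). Simplified and improved resolution lower bounds. In *Proc. FOCS*.

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow – resolution made simple. *Journal of the ACM, 48*(2).

Beyersdorff, O., Blinkhorn, J., Mahajan, M., & Peitl, T. (2023). Hardness characterisations and size-width lower bounds for QBF resolution. *ACM Transactions on Computational Logic, 24*(2).

Beyersdorff, O., & Böhm, B. (2023). Understanding the relative strength of QBF CDCL solvers and QBF resolution. *Logical Methods in Computer Science, 19*(2). arXiv:2109.04862.

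Beyersdorff, O., Chew, L., Clymo, J., & Mahajan, M. (2019). Short proofs in QBF expansion. In *Proc. SAT*.

Beyersdorff, O., Chew, L., Mahajan, M., & Shukla, A. (2016). Are short proofs narrow? QBF resolution is not simple. In *Proc. STACS*.

Calude, C. S., Jain, S., Khoussainov, B., Li, W., & Stephan, F. (2017). Deciding parity games in quasipolynomial time. In *Proc. STOC*.

Chen, H., & Dalmau, V. (2005). From pebble games to tractability: An ambidextrous consistency algorithm for quantified constraint satisfaction. In *Proc. CSL*.

Clegg, M., Edmonds, J., & Impagliazzo, R. (1996). Using the Groebner basis algorithm to find proofs of unsatisfiability. In *Proc. STOC*.

Clymo, J., & Beyersdorff, O. (2018). Relating size and width in variants of Q-resolution. *Information Processing Letters, 138*.

Giunchiglia, E., Narizzano, M., & Tacchella, A. (2006). Clause/term resolution and learning in the evaluation of quantified Boolean formulas. *Journal of Artificial Intelligence Research, 26*. arXiv:1111.0860.

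Goultiaeva, A., Van Gelder, A., & Bacchus, F. (2011). A uniform approach for generating proofs and strategies for both true and false QBF formulas. In *Proc. IJCAI*.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences, 63*(4).

Kleine Büning, H., Karpinski, M., & Flögel, A. (1995). Resolution for quantified Boolean formulas. *Information and Computation, 117*(1).

Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation, 108*(2).

Parys, P. (2019). Parity games: Zielonka's algorithm in quasi-polynomial time. In *Proc. MFCS*.

Pudlák, P. (2003). On reducibility and symmetry of disjoint NP pairs. *Theoretical Computer Science, 295*.

Razborov, A. A. (1994). On provably disjoint NP-pairs. ECCC Report TR94-006.

Santhanam, R., & Williams, R. (2015). Beating exhaustive search for quantified Boolean formulas and connections to circuit complexity. In *Proc. SODA*.

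Sayedi, A., Zadimoghaddam, M., & Blum, A. (2010). Trading off mistakes and don't-know predictions. In *Proc. NIPS*.

Van Gelder, A. (2012). Contributions to the theory of practical quantified Boolean formula solving. In *Proc. CP*.

Zhang, L., & Malik, S. (2002). Conflict driven learning in a quantified Boolean satisfiability solver. In *Proc. ICCAD*.
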